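# A Subgradient Extragradient Method with the Optimal $1/N$ Rate for Mappings That Are Smooth and Pseudo-monotone Near the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the subgradient extragradient method of Censor, Gibali and Reich for the Variational Inequality Problem (VIP) in Euclidean space. The new algorithm converges under the hypotheses of their theorem and needs no constant of the problem. If, in addition, the mapping is pseudo-monotone (or only quasi-monotone) and has a Lipschitz Jacobian on a uniform neighborhood of the feasible set, then $N$ projections onto that set yield a point with residual $O(1/N)$, independently of the dimension. The original method has worst-case order $N^{-1/2}$ on this class. The order $1/N$ is optimal among dimension-free bounds for deterministic methods that use values of the mapping and projections. For a $\nu$-Hölder Jacobian we obtain $O(N^{-(1+\nu)/2})$. No Jacobian is evaluated.

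**Keywords:** Complexity, extragradient method, pseudo-monotone mapping, quasi-monotone mapping, regularization, variational inequality.

## 1 Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R^n$. The problem VIP$(S,f)$ asks for a point $x^*$ with

$$x^*\in S\quad\text{and}\quad\langle f(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in S.\tag{1.1}$$

We write SOL$(S,f)$ for its solution set, $P_S$ for the nearest point projection onto $S$, and $N_S(y)$ for the normal cone of $S$ at $y\in S$. Put $A(y):=f(y)+N_S(y)$. The **residual** of $y\in S$ is $\operatorname{dist}(0,A(y))$. It vanishes exactly at solutions, and every $v\in A(y)$ satisfies

$$\langle f(y),y-x\rangle\le\|v\|\,\|y-x\|\ \text{ for all }x\in S.\tag{1.2}$$

Korpelevich's extragradient method [13] projects twice onto $S$ per iteration. Censor, Gibali and Reich [5] showed that a half-space can serve in the second projection. For a mapping $F$ and a step-size $\tau>0$, their step leads from $x$ to $x^+$ by

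$$\begin{aligned}y&=P_S(x-\tau F(x)),\\ T&=\{u\in\mathbb R^n\mid\langle x-\tau F(x)-y,u-y\rangle\le0\},\\ x^+&=P_T(x-\tau F(y)).\end{aligned}\tag{1.3}$$

By [5, Theorem 3.3], iterating (1.3) with $F=f$ gives a sequence converging to a solution, provided that a solution exists, $f$ is $L$-Lipschitz and pseudo-monotone on $S$ with respect to SOL$(S,f)$, and $\tau<1/L$. The residuals of the first $N$ iterates can, however, all be of order $N^{-1/2}$, even for linear $f$ (Example 6.2).

We apply (1.3) to a sequence of regularizations of $f$, and call the result (Algorithm 2.3) the **regularized subgradient extragradient** algorithm. Under the hypotheses on the problem made in [5], it converges to a solution and retains the rate $N^{-1/2}$, without knowledge of $L$ (Theorem 3.5).

Our main result is Theorem 5.3. Suppose, in addition, that $f$ is quasi-monotone and has a $\nu$-Hölder Jacobian, with constant $H$, on the $\rho$-neighborhood of $S$, where $0<\rho\le\infty$. Then, with an initial step-size of order $1/L$, the algorithm finds a point with residual at most $\varepsilon$ within

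$$O\!\left(1+\frac{LD}{\varepsilon}+\frac{LD^2}{\rho\varepsilon}+D^2\Big(\frac H\varepsilon\Big)^{2/(1+\nu)}\right)\tag{1.4}$$

projections and evaluations of $f$. Here $D$ is the initial distance to SOL$(S,f)$. For $\nu=1$ this is $O(1/\varepsilon)$, an order that is already necessary for monotone affine problems. The implied constant is absolute. It is very large, and we have not tried to reduce it.

The proof rests on an inequality (Lemma 4.1) showing that a smooth quasi-monotone mapping is nearly monotone wherever its Jacobian varies little relative to its norm. In such regions long proximal steps can be computed at the same cost as in the monotone case. Elsewhere the Jacobian is small, and large step-sizes are admissible.

Section 2 contains the algorithm and Section 3 its convergence analysis. The inequality is proved in Section 4 and the rate in Section 5. Section 6 treats optimality and poses a question.

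### 1.1 Relation with previous work

Recall that $f$ is pseudo-monotone on a set $U$ if, for $x,y\in U$,

$$\langle f(x),y-x\rangle\ge0\ \Rightarrow\ \langle f(y),y-x\rangle\ge0,\tag{1.5}$$

and quasi-monotone on $U$ if the weaker implication

$$\langle f(x),y-x\rangle>0\ \Rightarrow\ \langle f(y),y-x\rangle\ge0\tag{1.6}$$

holds. For monotone Lipschitz mappings the residual rate $1/N$ is known. See Diakonikolas [8] (up to a logarithm), Yoon and Ryu [17], and Cai, Oikonomou and Zheng [3], who also cover comonotone problems.

For pseudo-monotone mappings, the best published dimension-free bound that we know of for methods using only values of $f$ and projections is $O(\varepsilon^{-2})$; see Dang and Lan [7]. Lin and Jordan [14] assume a Lipschitz Jacobian and a Minty solution, that is, one point $x^*\in S$ satisfying (2.5) below, and obtain $O(\varepsilon^{-1})$ iterations. Each of their iterations evaluates the Jacobian and solves an auxiliary variational inequality. Under the stronger hypothesis (1.6) near $S$, we reach that order while counting every explicit step. Anagnostides, Farina, Sandholm and Zhang [2] solve problems with a Minty solution by an ellipsoid method. Its cost is polynomial in $n$ and $\log(1/\varepsilon)$, whereas (1.4) does not involve $n$.

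Several of our tools are borrowed. The step (1.3) and the computation in Lemma 3.1 come from [5]. The step-size test follows Khobotov [12]. Accepting an approximate proximal point by a relative error test, and then projecting onto the half-space it defines, is due to Solodov and Svaiter [16]. Accumulating regularization terms of geometrically growing strength was introduced by Allen-Zhu [1] and carried over to monotone problems by Chen and Luo [6].

The use of higher smoothness to accelerate a first-order method has a precedent in nonconvex minimization [4]. Lemma 4.1 can be viewed as a quantitative, nonlinear form of the known fact that an affine mapping which is quasi-monotone on all of $\mathbb R^n$ is monotone; compare [11]. Our contribution is that lemma, the adaptive scheme which exploits it, and the resulting bound (1.4).

## 2 The regularized subgradient extragradient algorithmic extension

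Closed balls are denoted by $B(x,r)$. We say that a pair $(x,y)$ **passes the $\tau$-test** if

$$\tau\|f(x)-f(y)\|\le\tfrac14\|x-y\|.\tag{2.1}$$

**Definition 2.1** *A triple $(y,v,\lambda)$ with $y\in S$, $v\in A(y)$ and $\lambda>0$ is a **proximal triple** for $z\in\mathbb R^n$ if*

$$\|\lambda v+y-z\|\le\tfrac12\|y-z\|.\tag{2.2}$$

Such a triple satisfies

$$\tfrac12\|y-z\|\le\lambda\|v\|\le\tfrac32\|y-z\|.\tag{2.3}$$

The following procedure starts from a proximal triple and tries to find another one whose parameter $\lambda$ is four times as large.

**Procedure 2.2** ***A trial of level $j$***

**Step 0:** The input consists of $z\in\mathbb R^n$, $\tau>0$, an integer $j\ge1$, and a proximal triple $(w,\hat v,4^{j-1}\tau)$ for $z$ with $\delta:=\|w-z\|>0$. Set $\mu=4^{-j}/\tau$, $x=w$ and $s=0$.

**Step 1** (stage $s$)**:** Define

$$F_s(u):=f(u)+\mu(u-z)+3\mu\sum_{i=0}^{s-1}4^i(u-u^i).\tag{2.4}$$

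Perform (a)–(c) $30\cdot4^{j-s}$ times.

(a) Compute $y$ and $x^+$ from $x$ by (1.3) with $F=F_s$.

(b) If $(x,w)$ or $(x,y)$ fails the $\tau$-test, exit. The trial is **interrupted**.

(c) If $\|x^+-z\|>14\delta$, exit. The trial is **rejected**. Otherwise set $x\leftarrow x^+$.

**Step 2:** Set $u^s=x$. If $s<j-1$, increase $s$ by one and go to **Step 1**.

**Step 3:** Let $\tilde x$ and $y$ be the points $x$ and $y$ of the last execution of (a), and put
$$v=f(y)-F_{j-1}(\tilde x)+(\tilde x-y)/\tau\in A(y).$$
If $(y,v,4^j\tau)$ satisfies (2.2), the trial is **accepted** and returns this triple. Otherwise it is **rejected**.

**Algorithm 2.3** ***The regularized subgradient extragradient algorithm***

**Step 0:** Choose any $z^1\in\mathbb R^n$ and $\tau_0>0$, and put $m=1$.

**Step 1:** Let $\tau$ be the first of the numbers $4\tau_{m-1},\tau_{m-1},\tau_{m-1}/4,\dots$ for which $(z^m,y)$ passes the $\tau$-test, where $y=P_S(z^m-\tau f(z^m))$. Record the triple $(y,v,\tau)$ with
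$$v=f(y)-f(z^m)+(z^m-y)/\tau.$$

**Step 2:** For $j=1,\dots,m$, run a trial of level $j$ with $z=z^m$, the current $\tau$ and the most recently recorded triple. If it is accepted, record its output. If it is interrupted, set $\tau\leftarrow\tau/4$. If it is rejected, leave the loop.

**Step 3:** Put $\tau_m=\tau$. Among the triples recorded in this iteration, take one, $(y,v,\lambda)$, with the largest $\|y-z^m\|$, and call this distance $\delta_m$. Let $z^{m+1}$ be the projection of $z^m$ onto $\{u\mid\langle v,u-y\rangle\le0\}$. Increase $m$ by one and go to **Step 1**.

The algorithm stops as soon as a triple with $v=0$ is recorded. Its point $y$ is then a solution.

**Remark 2.4** The triple in Step 1 is proximal by (2.1). Before the trial of level $j$, the latest triple has parameter $4^{j-1}\tau$, since both acceptance and interruption preserve this relation. By (2.3), $v\ne0$ implies $y\ne z^m$. Hence every trial receives an admissible input. A trial of level $j$ performs at most $40\cdot4^j$ steps (1.3). Over the whole algorithm, $f$ is evaluated at most twice per projection onto $S$.

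Our first three conditions are those of [5, Theorem 3.3].

**Condition 2.5** *SOL$(S,f)\neq\emptyset$.*

**Condition 2.6** *Every $x^*\in$ SOL$(S,f)$ satisfies*

$$\langle f(x),x-x^*\rangle\ge0\ \text{ for all }x\in S.\tag{2.5}$$

**Condition 2.7** *For some $L>0$, $f$ is $L$-Lipschitz on $\mathbb R^n$.*

The fourth condition is needed only for the improved rate.

**Condition 2.8** *There are $\rho\in(0,\infty]$, $\nu\in(0,1]$ and $H>0$ such that $f$ is quasi-monotone and differentiable on $U:=\{u\mid\operatorname{dist}(u,S)<\rho\}$, and its Jacobian satisfies, in the operator norm,*

$$\|f'(u)-f'(\tilde u)\|\le H\|u-\tilde u\|^\nu\ \text{ for all }u,\tilde u\in U.\tag{2.6}$$

**Remark 2.9** Suppose that $S$ is compact and that $f$ is pseudo-monotone and $C^2$ on an open set containing $S$. Take $\rho$ so small that $\overline U$ lies in this set, and replace $f$ by $f\circ P_{\overline U}$. The problem is unchanged, and Conditions 2.5–2.8 hold with $\nu=1$.

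## 3 Convergence of the regularized subgradient extragradient algorithm

Conditions 2.5–2.7 are in force throughout Sections 3 and 5. Put

$$D:=\operatorname{dist}(z^1,\mathrm{SOL}(S,f)),\qquad\Lambda:=\max\{16L,1/\tau_0\},\qquad N_0:=2+\log_4(\Lambda\tau_0).$$

A $\tau$-test can fail only if $\tau>1/(4L)$. Thus every iteration is finite, and $\tau\ge1/\Lambda$ at all times.

**Lemma 3.1** *Let $x,y,x^+$ be related by (1.3), and suppose that $\tau\|F(x)-F(y)\|\le\frac12\|x-y\|$. Then, for every $p\in S$,*

$$\|x^+-p\|^2\le\|x-p\|^2-\tfrac34\|x-y\|^2-2\tau\langle F(y),y-p\rangle.\tag{3.1}$$

**Proof.** Since $p\in S\subseteq T$,

$$\begin{aligned}\|x^+-p\|^2&\le\|x-\tau F(y)-p\|^2-\|x-\tau F(y)-x^+\|^2\\&=\|x-p\|^2-\|x-y\|^2-\|y-x^+\|^2-2\tau\langle F(y),y-p\rangle\\&\qquad+2\langle x-\tau F(y)-y,x^+-y\rangle.\end{aligned}$$

Because $x^+\in T$, the last term is at most
$$2\tau\langle F(x)-F(y),x^+-y\rangle\le\tfrac14\|x-y\|^2+\|x^+-y\|^2.\qquad\blacksquare$$

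**Lemma 3.2** *For every $x^*\in$ SOL$(S,f)$ and every completed iteration $m$,*

$$\|z^{m+1}-x^*\|^2\le\|z^m-x^*\|^2-\tfrac34\delta_m^2.\tag{3.2}$$

*Consequently, $\sum_m\delta_m^2\le\frac43D^2$. Moreover, every proximal triple for any $z^m$ satisfies $\|y-z^m\|\le2D/\sqrt3$.*

**Proof.** Let $(y,v,\lambda)$ be a proximal triple for $z$. By (2.5) and $v-f(y)\in N_S(y)$, the half-space $\{u\mid\langle v,u-y\rangle\le0\}$ contains $x^*$. Squaring (2.2) gives

$$2\langle\lambda v,z-y\rangle\ge\|\lambda v\|^2+\tfrac34\|z-y\|^2\ge\sqrt3\,\|\lambda v\|\,\|z-y\|.$$

If $v\neq0$, the distance from $z$ to the half-space is therefore at least $\frac{\sqrt3}2\|z-y\|$. If $v=0$, then $y=z$. All the assertions follow. ∎

The next lemma locates the points at which a test fails.

**Lemma 3.3** *(i) In Procedure 2.2, whenever $(x,w)$ passes the $\tau$-test, the corresponding $y$ lies in $B(z,30\delta)$.*

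*(ii) If iteration $m$ is completed and $\tau_m\ne4\tau_{m-1}$, then there are $u,\tilde u\in B(z^m,30\delta_m)$ with*

$$\|f(u)-f(\tilde u)\|>\frac{\|u-\tilde u\|}{16\tau_m}.\tag{3.3}$$

**Proof.** (i) By (2.3), the input triple satisfies

$$\|\hat v\|\le6\mu\delta.\tag{3.4}$$

The points $x$ and $u^i$ lie in $B(z,14\delta)$, and $4^s\mu\tau\le\frac14$. Hence $\tau\|F_s(x)-f(x)\|\le7\delta$. Since $w=P_S(w+\tau(\hat v-f(w)))$ and $P_S$ is nonexpansive,

$$\|y-w\|\le\tfrac54\|x-w\|+7\delta+\tau\|\hat v\|\le\left(\tfrac{75}4+7+\tfrac32\right)\delta<29\delta.$$

(ii) The last reduction of the step-size in iteration $m$ was caused by a pair failing the $4\tau_m$-test. Such a pair satisfies (3.3).

Suppose that this happened in a trial. Then either $(x,w)$ failed, or $(x,w)$ passed and $(x,y)$ failed. By (i), in both cases the failing pair lies in $B(z^m,30\delta_m)$.

Suppose that it happened in Step 1 of Algorithm 2.3. Let $y$ and $\tilde y$ be the projections computed there with step-sizes $\tau_m$ and $4\tau_m$, and put $g=z^m-y$ and $\tilde g=z^m-\tilde y$. Monotonicity of $N_S$ gives $\langle4g-\tilde g,\tilde g-g\rangle\ge0$, so $\|\tilde g\|^2+4\|g\|^2\le5\|g\|\|\tilde g\|$. Thus $\|\tilde g\|\le4\|g\|\le4\delta_m$, and we take the pair $(z^m,\tilde y)$. ∎

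Every recorded triple has $\lambda\ge1/\Lambda$. By (2.3), the triples of a completed iteration $m$ satisfy

$$\|v\|\le\tfrac32\Lambda\delta_m.\tag{3.5}$$

Fix $\varepsilon>0$. By Lemma 3.2 and (3.5), a triple with $\|v\|\le\varepsilon$ is eventually recorded. Let $k$ be the iteration in which this first happens, and let $N(\varepsilon)$ be the number of projections onto $S$ performed up to that moment. For $m<k$, let $j_m\in\{1,\dots,m\}$ be the level of the last trial of iteration $m$.

**Lemma 3.4** *We have*

$$4^{j_m}\le\frac{6\delta_m}{\tau_m\varepsilon}\ \text{ for all }m<k,\tag{3.6}$$

$$N(\varepsilon)\le N_0+375\,\frac{\Lambda D}\varepsilon+55\sum_{m<k}4^{j_m}.\tag{3.7}$$

**Proof.** Each trial counted in $N(\varepsilon)$ has an input with $\|\hat v\|>\varepsilon$. For such a trial (3.4) gives $4^j\le6\delta/(\tau\varepsilon)$. In an iteration $m<k$ we have $\delta\le\delta_m$ and $\tau\ge\tau_m$, which proves (3.6).

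The trials of levels $1,\dots,j$ use at most $54\cdot4^j$ projections onto $S$ together. By Lemma 3.2, those counted in iteration $k$ use at most $54\cdot6\cdot\frac2{\sqrt3}\Lambda D/\varepsilon\le375\Lambda D/\varepsilon$.

The step-size is multiplied by $4$ once per iteration and stays at least $1/\Lambda$. It is therefore divided by $4$ at most $k+\log_4(\Lambda\tau_0)$ times in the first $k$ iterations. So Step 1 accounts for at most $N_0+2(k-1)$ projections. Finally, $2(k-1)\le\sum_{m<k}4^{j_m}$. ∎

**Theorem 3.5** *Under Conditions 2.5–2.7, Algorithm 2.3 either stops at a solution of (1.1), or the sequence $\{z^m\}$ and the recorded points $y$ converge to one and the same solution. For every $\varepsilon>0$,*

$$N(\varepsilon)\le N_0+375\,\frac{\Lambda D}{\varepsilon}+660\,\frac{\Lambda^2D^2}{\varepsilon^2}.\tag{3.8}$$

**Proof.** Assume that the algorithm does not stop. By Lemma 3.2, $\{z^m\}$ is bounded and $\delta_m\to0$. The triples of iteration $m$ satisfy $\|y-z^m\|\le\delta_m$ and (3.5). Passing to the limit in (1.2), we see that any cluster point $\bar z$ of $\{z^m\}$ solves (1.1). By (3.2), $\|z^m-\bar z\|$ is nonincreasing, so it tends to zero. The recorded points have the same limit.

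Since $j_m\ge1$, (3.6) gives $4^{j_m}\le\frac14\,16^{j_m}\le9\Lambda^2\delta_m^2/\varepsilon^2$. Now (3.8) follows from (3.7) and Lemma 3.2. ∎

## 4 An inequality for smooth quasi-monotone mappings

The implication (1.6) controls only a sign. The next lemma turns it into a quantitative estimate. We move the two endpoints of a segment until $f$ is orthogonal to the segment at the first endpoint. There (1.6) gives the monotonicity inequality, and smoothness lets us carry it back to the original segment. We use the convention $L/\infty=0$.

**Lemma 4.1** *Let $f$ be $L$-Lipschitz, quasi-monotone and continuously differentiable on $U=\{u\mid\operatorname{dist}(u,S)<\rho\}$. Suppose that $\beta\ge0$, $M>0$, $M\ge L/\rho$ and*

$$\|f'(u)-f'(\tilde u)\|\le\beta+M\|u-\tilde u\|\ \text{ for all }u,\tilde u\in U.\tag{4.1}$$

*Let $x,y\in S$ be distinct, and put $r=\|y-x\|$ and $\ell=\|f'(x)\|$. If $0<\kappa\le\frac13$ and*

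$$12\beta\le\ell,\qquad8Mr\le\kappa^2\ell,\tag{4.2}$$

*then*

$$\langle f(y)-f(x),y-x\rangle\ge-3\kappa\,|\langle f(x),y-x\rangle|-\frac{81\beta^2r^2}{\kappa^2\ell}.\tag{4.3}$$

**Proof.** Put $d=y-x$, $a_0=\langle f(x),d\rangle$ and $q_0=\langle f(y)-f(x),d\rangle$. All points used below lie in $B(x,5r/\kappa)$. This ball is contained in $U$, because $5r/\kappa\le5\kappa\ell/(8M)<L/M\le\rho$.

*Case 1: $\|f(x)\|>\ell r/\kappa$.* Let $\tilde d=d-a_0f(x)/\|f(x)\|^2$. Then

$$\langle f(x),\tilde d\rangle=0,\qquad\|\tilde d\|\le r,\qquad\|d-\tilde d\|\le\frac{\kappa|a_0|}{\ell r}.$$

Apply (1.6) to $x$ and $x+\tilde d+tf(x)$, and let $t\downarrow0$. This gives $\tilde q:=\langle f(x+\tilde d)-f(x),\tilde d\rangle\ge0$. On $B(x,r)$ the mapping $f$ has Lipschitz constant at most $\ell+\beta+Mr\le\frac32\ell$. Hence

$$q_0-\tilde q=\langle f(y)-f(x),d-\tilde d\rangle+\langle f(y)-f(x+\tilde d),\tilde d\rangle\ge-3\ell r\|d-\tilde d\|\ge-3\kappa|a_0|,$$

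and (4.3) follows.

*Case 2: $\|f(x)\|\le\ell r/\kappa$.* Choose unit vectors $h,e$ with $\langle f'(x)h,e\rangle=\ell$. Let $\sigma=1$ if $a_0>0$, and $\sigma=-1$ otherwise. For $|t|\le t_0:=3r/\kappa$ define

$$x_t=x+th,\qquad d_t=d-\sigma\kappa te,$$
$$a(t)=\langle f(x_t),d_t\rangle,\qquad q(t)=\langle f(x_t+d_t)-f(x_t),d_t\rangle.$$

Then $\|d_t\|\le4r$. Also $x_t+d_t=y+tg$, where $g=h-\sigma\kappa e$ and $\|g\|\le\frac43$. By (4.1),

$$\begin{aligned}f(x_t)&=f(x)+tf'(x)h+E_t,&\|E_t\|&\le\beta|t|+\tfrac12Mt^2,\\ f(y+tg)&=f(y)+tf'(y)g+\tilde E_t,&\|\tilde E_t\|&\le\tfrac43\beta|t|+\tfrac89Mt^2.\end{aligned}\tag{4.4}$$

Set $a_1=\sigma\langle f'(x)h,d\rangle-\kappa\langle f(x),e\rangle$. The first line of (4.4) yields

$$\sigma a(t)\le|a_0|+a_1t-\kappa\ell t^2+4\beta r|t|+2Mrt^2.\tag{4.5}$$

In the present case $|a_0|\le\ell r^2/\kappa$ and $|a_1|\le2\ell r$. Thus, by (4.2),

$$\sigma a(\pm t_0)\le\frac{r^2}\kappa\Big(-2\ell+12\beta+\frac{18Mr}\kappa\Big)<0.\tag{4.6}$$

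Next, (4.4) gives, for a number $q_1$ independent of $t$,

$$q(t)=q_0+q_1t-\sigma\kappa t^2\langle f'(y)g-f'(x)h,e\rangle+\langle\tilde E_t-E_t,d_t\rangle.$$

Here $\|f'(y)g-f'(x)h\|\le\frac43(\beta+Mr)+\kappa\ell$. Using $\kappa|t|\le3r$ and $\kappa\le\frac13$, we obtain

$$q(t)\le q_0+q_1t+\kappa^2\ell t^2+14\beta r|t|+6Mrt^2.\tag{4.7}$$

Add $3\kappa$ times (4.5) to (4.7), and put $c=q_1+3\kappa a_1$. Since $3\kappa\le1$ and $8Mr\le\kappa^2\ell$,

$$\begin{aligned}q(t)+3\kappa\sigma a(t)&\le q_0+3\kappa|a_0|+ct-\kappa^2\ell t^2+18\beta r|t|\\&\le q_0+3\kappa|a_0|+ct+\frac{81\beta^2r^2}{\kappa^2\ell}.\end{aligned}\tag{4.8}$$

Let $I$ be one of the intervals $[0,t_0]$ and $[-t_0,0]$ on which $ct\le0$. By (4.6) and the choice of $\sigma$, the function $a$ is positive at exactly one endpoint of $I$. Hence the set $\{t\in I\mid a(t)>0\}$ has a boundary point $\bar t$ relative to $I$, and $a(\bar t)=0$. On this set (1.6) gives $a(t)+q(t)\ge0$. By continuity, $q(\bar t)\ge0$. Evaluating (4.8) at $\bar t$ proves (4.3). ∎

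## 5 Rate of convergence of the regularized subgradient extragradient algorithm

We first show that a small defect of monotonicity cannot cause a rejection.

**Lemma 5.1** *Consider a trial, with the notation of Procedure 2.2. Suppose that*

$$\langle f(y)-v,y-p\rangle\ge-\tfrac1{100}\,\mu\,\delta^{2/3}\|y-p\|^{4/3}\tag{5.1}$$

*for all $p,y\in S\cap B(z,30\delta)$ and all $v\in A(p)$ with $\|v\|\le8\mu\delta$. Then the trial is not rejected.*

**Proof.** We may assume that the trial is not interrupted, so that all tests performed are passed. Put $\mu_s=4^s\mu$ and $b_s=8^{-s}\delta/100$. The mapping $F_s-f$ is affine with linear part $\mu_sI$, and $\tau\mu_s\le\frac14$. Hence Lemma 3.1 applies to every step performed.

We use the Hartman–Stampacchia theorem [10]: a VIP with a continuous mapping on a nonempty compact convex set has a solution. By convexity, a solution on the intersection of $S$ with a ball is also a solution on $S$ if it lies in the interior of the ball.

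We construct points $p^s\in\mathrm{SOL}(S,F_s)$ inductively and show that stage $s$ starts within $600b_s$ of $p^s$, that it is completed, and that

$$\|u^s-p^s\|\le b_s\quad(s\le j-1),\qquad\|p^{s+1}-p^s\|\le b_s\quad(s\le j-2).\tag{5.2}$$

*The point $p^0$.* Let $p^0$ solve VIP$(S\cap B(w,6\delta),F_0)$, and put $r=\|p^0-w\|$. By (2.2), $\hat v/\mu=-4(w-z)+E$ with $\|E\|\le2\delta$. By (3.4), we may apply (5.1) with $(p,v,y)=(w,\hat v,p^0)$. As $6^{4/3}<11$, we obtain

$$0\ge\mu^{-1}\langle F_0(p^0),p^0-w\rangle\ge r^2-3\langle w-z,p^0-w\rangle-2\delta r-0.11\delta^2.\tag{5.3}$$

Thus $r^2\le5\delta r+0.11\delta^2$, so $r<6\delta=600b_0$ and $p^0\in\mathrm{SOL}(S,F_0)$. Inequality (5.3) also gives

$$\|p^0-z\|^2=\delta^2+2\langle w-z,p^0-w\rangle+r^2\ge\delta^2+\tfrac53r^2-\tfrac43\delta r-0.08\delta^2\ge0.64\delta^2.$$

Therefore

$$0.8\delta\le\|p^0-z\|\le7\delta.\tag{5.4}$$

*Stage $s$.* Suppose that $p^0,\dots,p^s$ have been constructed, that (5.2) holds for all smaller indices, and that stage $s$ starts within $600b_s$ of $p^s$. Then $\|p^s-z\|\le7.02\delta$, and $\|p^s-u^i\|\le\frac{15}7b_i$ for $i<s$. The vector $v^s:=f(p^s)-F_s(p^s)$ belongs to $A(p^s)$, and

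$$\|v^s\|\le7.02\mu\delta+9\mu\sum_{i<s}4^ib_i\le8\mu\delta.$$

Let $y\in S\cap B(z,30\delta)$ and $t=\max\{\|y-p^s\|,b_s/2\}$. Since $200^{2/3}<50$, we have $\delta^{2/3}\le50\cdot4^st^{2/3}$. So (5.1) gives $\langle f(y)-v^s,y-p^s\rangle\ge-\frac12\mu_st^2$. As $F_s(y)=f(y)-v^s+\mu_s(y-p^s)$, it follows that

$$\langle F_s(y),y-p^s\rangle\ge\mu_s\left(\tfrac12\|y-p^s\|^2-\tfrac18b_s^2\right).\tag{5.5}$$

By Lemma 3.3(i), this applies to every $y$ computed in stage $s$. Put $\alpha=\tau\mu_s=4^{s-j}\le\frac14$. Combining (3.1), (5.5) and $\|x-y\|^2+\|y-p^s\|^2\ge\frac12\|x-p^s\|^2$, we get

$$\|x^+-p^s\|^2+\tfrac12\|x-y\|^2\le\left(1-\tfrac\alpha2\right)\|x-p^s\|^2+\tfrac\alpha4b_s^2.\tag{5.6}$$

After $i$ steps of the stage, the squared distance to $p^s$ is therefore at most

$$\left(600^2e^{-\alpha i/2}+\tfrac12\right)b_s^2.\tag{5.7}$$

In particular, $\|x^+-z\|\le601b_s+7.02\delta<14\delta$ at every step, and the stage is completed. It has $30/\alpha$ steps. For $i\ge30/\alpha-1$, the quantity (5.7) is at most $b_s^2$, because $600^2e^{-14}<\frac12$. Thus both $u^s$ and the iterate preceding it lie within $b_s$ of $p^s$.

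*The point $p^{s+1}$.* If $s<j-1$, let $p^{s+1}$ solve VIP$(S\cap B(p^s,2b_s),F_{s+1})$, and put $r=\|p^{s+1}-p^s\|$. Since $F_{s+1}(u)=F_s(u)+3\mu_s(u-u^s)$, inequality (5.5) yields

$$0\ge\mu_s^{-1}\langle F_{s+1}(p^{s+1}),p^{s+1}-p^s\rangle\ge\tfrac12r^2-\tfrac18b_s^2+3r(r-b_s).$$

Hence $r\le b_s$ and $p^{s+1}\in\mathrm{SOL}(S,F_{s+1})$. The next stage starts within $2b_s=16b_{s+1}$ of $p^{s+1}$. This completes the induction.

*The output.* Let $\tilde x,y,v$ be as in Step 3 of the procedure. We have shown that $\|\tilde x-p^{j-1}\|\le b_{j-1}$. By (5.6), $\|\tilde x-y\|\le2b_{j-1}$, so $\|y-p^{j-1}\|\le3b_{j-1}$. From (5.2) and (5.4),

$$\|y-u^i\|\le3b_i\quad(i\le j-2),\qquad\|y-z\|\ge0.75\delta.$$

The definition of $v$ and (2.4) give

$$4^j\tau v+y-z=4^j\big[\tilde x-y+\tau(F_{j-1}(y)-F_{j-1}(\tilde x))\big]-3\sum_{i=0}^{j-2}4^i(y-u^i).$$

The norm of the right-hand side is at most

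$$3\cdot4^jb_{j-1}+9\sum_{i\ge0}4^ib_i\le12b_0+18b_0=0.3\delta<\tfrac12\|y-z\|.$$

So the trial is accepted. ∎

Now assume Condition 2.8. Keep $\varepsilon$ and $k$ as in Lemma 3.4, and define

$$r_*:=\Big(\frac\varepsilon H\Big)^{1/(1+\nu)},\qquad M:=\frac L\rho+\frac\varepsilon{r_*^2},\qquad\beta:=\sqrt{M\varepsilon}.\tag{5.8}$$

For $t\ge0$,
$$Ht^\nu=\frac{\varepsilon}{r_*}\Big(\frac t{r_*}\Big)^\nu\le\frac\varepsilon{r_*}+\frac{\varepsilon t}{r_*^2}\le\beta+Mt,$$
so (4.1) holds. The next lemma shows that an iteration containing both a step-size reduction and a rejection must make a long move.

**Lemma 5.2** *Assume Conditions 2.5–2.8. Let $m<k$, suppose that the last trial of iteration $m$ is rejected, and suppose that $\tau_m\neq4\tau_{m-1}$. Then*

$$1/\tau_m\le10^{14}M\delta_m.\tag{5.9}$$

**Proof.** Suppose instead that $\zeta:=M\delta_m\tau_m<10^{-14}$. We verify (5.1) for the rejected trial, which contradicts Lemma 5.1. In that trial $z=z^m$, $\tau=\tau_m$ and $\delta\le\delta_m$. By (3.4), $\varepsilon<6\mu\delta$. Hence

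$$\beta^2\le\frac{6\zeta\mu}\tau\le\frac{3\zeta}{2\tau^2}.\tag{5.10}$$

Lemma 3.3(ii) implies $L>1/(16\tau)$, and so $\rho\ge L/M>\delta_m/(16\zeta)>31\delta_m$. Since $\operatorname{dist}(z,S)\le\delta_m$, the ball $B:=B(z,30\delta_m)$ lies in $U$. By (3.3) and the mean value inequality, $\|f'\|>1/(16\tau)$ somewhere in $B$. Therefore, by (4.1) and (5.10),

$$\|f'(p)\|\ge\frac1{16\tau}-\beta-60M\delta_m\ge\frac1{20\tau}\ \text{ for all }p\in B.\tag{5.11}$$

Take $p,y,v$ as in Lemma 5.1. We may assume that $r:=\|y-p\|>0$. Put

$$\ell=\|f'(p)\|,\qquad\kappa=\frac1{5000}\Big(\frac r\delta\Big)^{1/3}.$$

Since $r\le60\delta$, we have $(r/\delta)^{1/3}<4$ and $\kappa<\frac13$. By (5.10) and (5.11), $12\beta\le\ell$ and

$$\frac{8Mr}{\kappa^2\ell}=\frac{8\cdot5000^2M\delta}{\ell}\Big(\frac r\delta\Big)^{1/3}\le640\cdot5000^2\zeta<1.$$

Thus Lemma 4.1 applies with $x=p$.

Let $\gamma=\langle f(p)-v,y-p\rangle$. Then $\gamma\ge0$, because $v-f(p)\in N_S(p)$, and $|\langle f(p),y-p\rangle|\le\|v\|r+\gamma$. Also $\beta^2/\ell\le120\zeta\mu$ by (5.10) and (5.11). Consequently,

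$$\begin{aligned}\langle f(y)-v,y-p\rangle&=\langle f(y)-f(p),y-p\rangle+\gamma\\&\ge(1-3\kappa)\gamma-3\kappa\|v\|r-\frac{81\beta^2r^2}{\kappa^2\ell}\\&\ge-\Big(\frac{24}{5000}+81\cdot120\cdot5000^2\zeta\Big)\mu\,\delta^{2/3}r^{4/3}.\end{aligned}$$

The number in parentheses is less than $1/100$, which proves (5.1). ∎

We can now prove the main theorem.

**Theorem 5.3** *There is an absolute constant $C$ with the following property. If Conditions 2.5–2.8 hold, then for every $\varepsilon>0$, Algorithm 2.3 records a point $y\in S$ and a vector $v\in f(y)+N_S(y)$ with $\|v\|\le\varepsilon$ after*

$$N(\varepsilon)\le N_0+C\left(\frac{\Lambda D}\varepsilon+\frac{LD^2}{\rho\varepsilon}+D^2\Big(\frac H\varepsilon\Big)^{2/(1+\nu)}\right)\tag{5.12}$$

*projections onto $S$ and at most $2N(\varepsilon)$ evaluations of $f$. In particular, the smallest residual recorded within $N$ projections is $O(N^{-(1+\nu)/2})$, and it is $O(1/N)$ when $\nu=1$.*

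**Proof.** By (3.7), it suffices to estimate $\sum_{m<k}4^{j_m}$. We may assume that $k>1$. Let $m_0$ be the largest $m<k$ with $j_m=m$. It exists because $j_1=1$. By (3.6) and Lemma 3.2,

$$\sum_{m\le m_0}4^{j_m}\le\tfrac43\,4^{m_0}\le\frac{8\Lambda\delta_{m_0}}\varepsilon\le\frac{10\Lambda D}\varepsilon.\tag{5.13}$$

If $m_0<m<k$, then $j_m<m$, so iteration $m$ ends with a rejected trial. By Lemma 5.2, either $\tau_m=4\tau_{m-1}$ or (5.9) holds. In both cases

$$\tau_m^{-2}\le\tfrac1{16}\tau_{m-1}^{-2}+10^{28}M^2\delta_m^2.$$

Sum these inequalities, and use $\tau_{m_0}\ge1/\Lambda$ and Lemma 3.2. We obtain

$$\tfrac{15}{16}\sum_{m_0<m<k}\tau_m^{-2}\le\tfrac1{16}\Lambda^2+\tfrac43\,10^{28}M^2D^2.$$

By (3.6) and the Cauchy–Schwarz inequality,

$$\sum_{m_0<m<k}4^{j_m}\le\frac6\varepsilon\Big(\sum_m\delta_m^2\Big)^{1/2}\Big(\sum_{m_0<m<k}\tau_m^{-2}\Big)^{1/2}\le C'\,\frac{\Lambda D+MD^2}\varepsilon,\tag{5.14}$$

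where $C'$ is absolute. By (5.8), $M/\varepsilon=L/(\rho\varepsilon)+(H/\varepsilon)^{2/(1+\nu)}$. Inserting (5.13) and (5.14) into (3.7) proves (5.12). The bound on evaluations follows from Remark 2.4. ∎

**Remark 5.4** The algorithm uses none of $L,H,\nu,\rho,D,\varepsilon$, so a single run satisfies (5.12) for all $\varepsilon$ and all admissible constants. If $f$ is monotone on $S$, then the left-hand side of (5.1) is nonnegative and no trial is rejected. The sum in (5.14) is then empty. Thus the same algorithm recovers the known order $N(\varepsilon)\le N_0+C\Lambda D/\varepsilon$ for monotone problems, without Condition 2.8.

## 6 Optimality and further possibilities

The order $1/N$ in Theorem 5.3 cannot be improved uniformly in the dimension. This follows from a classical lower bound for linear equations (compare Nemirovsky [15]), of which we include a short version.

**Proposition 6.1** *Let $L,D>0$, $n\ge2N+2$ and $S=\mathbb R^n$. Consider a deterministic method that evaluates $f$ at $N$ points and then outputs a point $y$. There is a monotone, affine, $L$-Lipschitz mapping $f$, whose unique zero has norm $D$, for which*

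$$\|f(y)\|\ge\frac{LD}{2(N+1)}.$$

**Proof.** For orthonormal vectors $e^1,\dots,e^{N+1}$, put

$$Qx=\sum_{i=1}^N\langle x,e^i\rangle e^{i+1},\qquad c=\frac D{\sqrt{N+1}},\qquad f(x)=\frac L2(x-Qx-ce^1).$$

Since $\|Q\|\le1$ and $Q$ is nilpotent, $f$ is monotone and $L$-Lipschitz, and its only zero is $c\sum_ie^i$.

Denote the evaluation points by $x^1,\dots,x^N$, and put $x^{N+1}=y$. Once $x^i$ is known, choose $e^i$ orthogonal to $x^1,\dots,x^i$ and to $e^1,\dots,e^{i-1}$. This is consistent, because $f(x^i)$ then involves only $x^i$ and $e^1,\dots,e^i$. Finally,

$$\Big\langle f(y),\sum_{i=1}^{N+1}e^i\Big\rangle=\frac L2\big(\langle y,e^{N+1}\rangle-c\big)=-\frac{Lc}2,$$

and the Cauchy–Schwarz inequality gives the claim. ∎

These mappings satisfy Conditions 2.5–2.8 with $\rho=\infty$, $\nu=1$ and any $H>0$. The iterates of the original subgradient extragradient method do not attain the optimal order, as a standard rotation example shows; compare [9].

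**Example 6.2** Let $S=\mathbb R^2$, fix $0<\tau<1/L$, and let $N\ge1/(2\tau^2L^2)$. Put $\theta=1/\sqrt{2N}$ and $f(x_1,x_2)=(\theta/\tau)(-x_2,x_1)$. Then $f$ is monotone and $L$-Lipschitz. The step (1.3) with $F=f$ gives $\|y\|\ge\|x\|$ and $\|x^+\|^2=(1-\theta^2+\theta^4)\|x\|^2$. If the starting point has norm $D$, all points of the first $N$ steps have norm at least $D/\sqrt2$. Their residuals are therefore at least $D/(2\tau\sqrt N)$.

We do not claim that the exponent in (5.12) is optimal when $\nu<1$. Also, the proof of Lemma 4.1 moves points out of $S$, which is why Condition 2.8 involves a neighborhood. This leaves the following problem.

**Question 6.3** *Does a dimension-free bound of order $1/\varepsilon$ remain valid if $f$ has a Lipschitz Jacobian but is pseudo-monotone only on $S$ itself?*
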